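\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Locking threshold and collective period of nonidentical negative cyclic feedback oscillators with long loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cells of a rhythmic tissue have different periods, yet the tissue has only one. How this collective period is selected is poorly understood unless the coupling is very weak or very strong. We determine it at finite coupling for a fixed network of nonidentical negative cyclic feedback oscillators that exchange one species. The results are asymptotic: the transit time of the loop must be long compared with its standard deviation and with the mismatch between cells. First, under oscillation and nondegeneracy conditions, we prove that a stable locked rhythm exists when the connectivity exceeds an explicit threshold. The threshold does not involve the timing mismatch and is optimal among repression functions with a given slope bound. Then, when no single reaction dominates the variance of the transit time, we show that the collective period is a nonlinear mean of the autonomous periods. For cells that differ only in timing, it is close to the arithmetic mean at small spread. If such cells are coupled all-to-all, any subpopulation above an explicit quorum fixes the period, and steep repression selects the average of two quantiles. The collective period thus depends on both the coupling strength and the synthesis rates.
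\end{abstract}

\section{Introduction}

Many biological clocks are built from cells that disagree about the time. Dispersed neurons of the mammalian circadian pacemaker have periods scattered over several hours, while the animal keeps one period close to their mean \cite{Liu}. In chimeras of wild-type and mutant cells, the rhythm depends on the proportions of the two types \cite{LowZeddies}. A basic question is which function of the autonomous periods the collective period is.

The negative cyclic feedback (Goodwin) oscillator is the standard mechanistic model in which to ask this. For identical oscillators, global synchronization conditions were given in \cite{Scardovi,Hamadeh}, and a local synchronization rate in \cite{Li}. Wang, Hori, Hara and Doyle \cite{Wang} estimated the collective period by harmonic balance. They found that it is set by the degradation rates, and not by the synthesis rates or the coupling. However, diffusion vanishes between identical synchronized cells, so there is no disagreement to resolve. For nonidentical cells, phase models with weak symmetric coupling predict averaging \cite{Liu}. Simulation and phase reduction show that the form of repression can shift the period away from the mean \cite{Kim}. At very strong coupling a network follows an averaged vector field \cite{Panteley,Lee}. The disagreement between Goodwin oscillators with different input gains is studied in \cite{Su}, and relaxation oscillators are known to tolerate mismatch well \cite{Somers}. We know of no result that determines the period of nonidentical cyclic feedback oscillators between the weak and strong coupling limits.

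This paper does so for long loops, which include loops with a long distributed delay. The key idea is that such a network switches between two plateaus, and that the switch is a travelling front of an order-preserving recursion. The period is twice the delay of this front, so it can be studied by comparison arguments. For a scalar delay equation, the link between transition layers and the period goes back to \cite{MN,CLM}. We construct fronts by the dilation method of \cite{Yagisita,FangZhao} and compare them as in \cite{FM}.

The contributions are as follows: 1) under Assumptions \ref{as:1}--\ref{as:3} below, nonidentical cells with sufficiently long loops have an exponentially stable locked rhythm (Theorem \ref{th:lock}); 2) the coupling threshold in this result cannot be lowered within the class of repression functions considered (Proposition \ref{pr:sharp}); 3) if all reactions are short-lived, the period is asymptotically a monotone and odd mean of the autonomous periods (Theorem \ref{th:mean}); 4) for all-to-all networks of cells that differ only in timing, this mean obeys a quorum law and a quantile law (Theorem \ref{th:quorum}). Stability is local. The required loop length is not explicit, and it depends on the network and on the mismatch.

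\section{Model description and reduction}

\subsection{The model of a single oscillator}

We use the model of \cite{Wang}, but let every parameter depend on the cell. Cell $i$ has $M$ species. Each activates the next, and the last represses the first. Species $k$, with $2\le k\le M$, will be exchanged between cells. Rescaling the other species gives
\begin{equation}\label{eq:cell}
\left\{
\begin{aligned}
\dot x_{1,i}&=b_{1,i}\big(f_i(x_{M,i})-x_{1,i}\big)\\
\dot x_{m,i}&=b_{m,i}(x_{m-1,i}-x_{m,i}),\quad m\ne1,k\\
\dot x_{k,i}&=x_{k-1,i}-b_{k,i}x_{k,i}
\end{aligned}\right.
\end{equation}
Here $b_{m,i}>0$ are the degradation rates. The synthesis rates are absorbed in the amplitude and the threshold of the repression function $f_i$. The total lifetime of the loop is $\tau_i=\sum_m1/b_{m,i}$.

\subsection{The model of interconnected oscillators}

We couple $N$ cells by adding $-\sum_ja_{ij}(x_{k,i}-x_{k,j})$ to the last equation of (\ref{eq:cell}). Let $A$ be the Laplacian of the weights $a_{ij}$ and $\upsilon_2$ its second smallest eigenvalue. For $N=1$ put $\upsilon_2=\infty$.

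\begin{assumption}\label{as:1}
The weights $a_{ij}=a_{ji}\ge0$ define a connected graph. Each $f_i$ is positive and continuous on $[0,\infty)$. On $(0,\infty)$ it is $C^2$ and satisfies $-L\le f_i'<0$.
\end{assumption}

Hill functions with coefficients $p_i\ge1$ qualify. Let $x=(x_{M,1},\ldots,x_{M,N})$ be the output, $f(x)=(f_i(x_i))_i$, and
\[
B=\operatorname{diag}(b_{k,i}),\qquad E(t)=e^{-(B+A)t}\,1_{t\ge0},\qquad W=(B+A)^{-1}.
\]
The entries of $W$, and of $E(t)$ for $t>0$, are positive. The linear part of the network is stable, so every solution bounded on $\R$ satisfies
\begin{equation}\label{eq:int}
x=K*f(x),\qquad K_{ij}=E_{ij}*h_{ij},\qquad \textstyle\int K=W .
\end{equation}
Here $h_{ij}$ is the density of a sum of independent exponential variables with rates $b_{m,j}$ ($m<k$) and $b_{m,i}$ ($m>k$). Conversely, a continuous periodic solution of (\ref{eq:int}) is the output of a periodic solution of the network.

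We call $(A,B,f)$ the \emph{static data}. They are fixed, whereas $M$, $k$ and the other degradation rates are free. The transit from output $j$ to output $i$ is described by
\[
\tau_{ij}=\sum_{m<k}b_{m,j}^{-1}+\sum_{m\ge k}b_{m,i}^{-1},\qquad
s_{ij}^2=\sum_{m<k}b_{m,j}^{-2}+\sum_{m\ge k}b_{m,i}^{-2}.
\]

\begin{definition}
The network is \emph{$(D,\eta)$-long}, with scales $\tau,s>0$, if for all $i,j$
\[
|\tau_{ij}-\tau|\le Ds,\qquad s/D\le s_{ij}\le Ds,\qquad s\le\eta\tau .
\]
\end{definition}

\begin{remark}
The mismatch bound $D$ will be arbitrary and $\eta$ small. There are two main examples. First, take any network and insert in every cell $n$ upstream stages of lifetime $\tau/n$, that is, a common distributed delay. As $n,\tau\to\infty$, $D$ stays bounded and $\eta\to0$. Second, draw the free rates independently from one distribution on a compact subset of $(0,\infty)$, and let $M\to\infty$ with $s=\sqrt M$. Then $D$ is bounded in probability and $\eta=O(M^{-1/2})$.
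\end{remark}

\subsection{Reduction to a bistable map}

On a plateau, one passage around the loop acts as the order-reversing map $\Phi(x)=Wf(x)$. Vector inequalities are componentwise, and $\ll$ means strict inequality in every component. The derivative $f'(x)$ is a diagonal matrix. The coupling condition is the following.

\begin{assumption}\label{as:2}
$\upsilon_2+\min_ib_{k,i}>L$.
\end{assumption}

\begin{lemma}\label{le:static}
Under Assumptions \ref{as:1} and \ref{as:2}, the fixed points of $\Phi^2$ are totally ordered by $\ll$, and $\Phi$ has a unique fixed point $x^*$. Suppose that $W|f'(x^*)|$ has spectral radius $R>1$. Then there are $x^-\ll x^*\ll x^+$ with $\Phi(x^\pm)=x^\mp$ such that $\Phi^2$ has no further fixed point in $[x^-,x^+]$. The spectral radius $r$ of $W|f'(x^-)|W|f'(x^+)|$ is at most one.
\end{lemma}

\begin{IEEEproof}
The difference $z$ of two fixed points of $\Phi^2$ satisfies $z=W\Gamma_2W\Gamma_1z$, where $\Gamma_1,\Gamma_2$ are diagonal with entries in $(0,L]$. This positive matrix is similar to $CC^T$ with $C=\Gamma_1^{1/2}W\Gamma_2^{1/2}$. The second singular value of $C$ is at most $L/(\upsilon_2+\min_ib_{k,i})<1$. Hence the eigenvalue $1$ is the Perron root, and $z\gg0$ or $z\ll0$. Brouwer's theorem gives $x^*$, which is unique because $\Phi$ reverses order.

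By the same bound, $(\Phi^2)'(x^*)$ has the eigenvalue $R^2>1$ and all others below one. So $x^*$ is an isolated fixed point of $\Phi^2$. Let $e^*$ be the Perron vector of $W|f'(x^*)|$. For small $\zeta>0$, the $\Phi^2$-iterates of $x^*+\zeta e^*$ increase to a fixed point. The fixed points above $x^*$ thus form a nonempty compact ordered set. Let $x^+$ be its least element. Then $x^-=\Phi(x^+)$ is the greatest fixed point below $x^*$. If $r>1$, the iterates of a point slightly below $x^+$ in the Perron direction would decrease and stay above $x^*+\zeta e^*$. This contradicts the choice of $x^+$.
\end{IEEEproof}

\begin{assumption}\label{as:3}
$R>1$ and $r\ne1$.
\end{assumption}

Assumptions \ref{as:1}--\ref{as:3} hold from now on, except in Proposition \ref{pr:sharp}.

\begin{remark}\label{re:hill}
Suppose $f_i=bF$ and $b_{k,i}=b$ for all $i$. Then $\Phi$ contracts the Euclidean distance to the diagonal by the factor $L/(b+\upsilon_2)$, so $x^\pm$ is a two-cycle of the scalar map $F$. Let $F$ be a Hill function with $R=|F'(x^*)|>1$. Then $F^2$ has negative Schwarzian derivative, so $(F^2)'=1$ at no more than two points \cite{Singer}. These lie in $(x^-,x^*)$ and $(x^*,x^+)$. Hence the two-cycle is unique, and $r\neq1$ is automatic. For identical cells, $R>1$ and Assumption \ref{as:2} are the oscillation and synchronization inequalities of \cite{Wang} at zero frequency, without the factor $N/(N-1)$.
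\end{remark}

To follow a rising switch $X$ and a falling switch $Y$ together, put $U=(X-x^-,\,x^+-Y)\in\R^{2N}$. For $u=(u^1,u^2)$ define
\[
g(u)=\big(f(x^-)-f(x^-+u^1),\ f(x^+-u^2)-f(x^+)\big),
\]
\[
\mathbf K=\begin{bmatrix}0&K\\K&0\end{bmatrix},\qquad QU=\mathbf K*g(U),\qquad \Psi(u)=\Big(\int\mathbf K\Big)g(u).
\]
Let $\Delta=(x^+-x^-,\,x^+-x^-)$. Both $Q$ and $\Psi$ preserve order for arguments in a neighborhood of the box $[0,\Delta]$. The fixed points of $\Psi$ in the box are $0\ll u^*\ll\Delta$. The irreducible matrices $\Psi'(0)$ and $\Psi'(\Delta)$ have Perron root $\sqrt r<1$; let $e^-$ and $e^+$ be their Perron vectors. Fix $\vartheta\in(\sqrt r,1)$.

\section{Locking condition}

\subsection{Theoretical analysis of the switching front}

Let $\cK$ be the set of bounded matrix kernels with $\int K=W$ such that each $K_{ij}$ is positive a.e.\ on some $(\alpha_{ij},\infty)$, $-\infty\le\alpha_{ij}<\infty$, and zero elsewhere. It contains the kernel in (\ref{eq:int}).

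\begin{definition}
A \emph{front} with \emph{delay} $c$ is a nondecreasing function $U$ with $U(-\infty)=0$, $U(\infty)=\Delta$ and $U(t)=(QU)(t+c)$ for all $t$.
\end{definition}

\begin{lemma}\label{le:front}
Every $K\in\cK$ has a front.
\end{lemma}

\begin{IEEEproof}
Fix a small $\delta>0$. Let $\underline U=(\Delta-\delta e^+)1_{t\ge0}$, and let $\overline U$ equal $\delta e^-$ for $t\le0$ and $\Delta$ for $t>0$. Since $\Psi(\Delta-\delta e^+)\gg\Delta-\delta e^+$ and $\Psi(\delta e^-)\ll\delta e^-$, there is $C>0$ with $Q\underline U\ge\underline U(\cdot-C)$ and $Q\overline U\le\overline U(\cdot+C)$.

For $\lambda>1$ put $h=C/(\lambda-1)$. Then $\underline U(\cdot-h)\le\overline U(\cdot+h)$ are a subsolution and a supersolution of $U(t)=(QU)(\lambda t)$. Monotone iteration gives a nondecreasing solution $U_\lambda$ between them. Since $K$ is bounded, the $U_\lambda$ are uniformly Lipschitz for $\lambda\le2$.

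Let $t^-$ be the last time at which $U_\lambda\le\delta e^-$, and $t^+$ the first at which $U_\lambda\ge\Delta-\delta e^+$. Then $-h\le t^-<t^+\le h$. Along a sequence $\lambda\to1$ we have $U_\lambda(t^\pm+\cdot)\to U^\pm$ and $(\lambda-1)t^\pm\to c^\pm$, where
\[
U^\pm(t)=(QU^\pm)(t+c^\pm),\qquad c^-\le c^+ .
\]
The limits of $U^\pm$ at infinity are fixed points of $\Psi$. So if neither function is a front, $U^-$ runs from $0$ to $u^*$ and $U^+$ runs from $u^*$ to $\Delta$. We exclude this.

Consider the Markov chain that jumps from $i$ to $j$ with a real increment $t$ according to the density $K_{ij}(t)|f_j'(x_j^*)|e_j^*/(Re_i^*)$. Let $n$ be even, $S_n$ the sum of the first $n$ increments, and $P_i$ the probability that $S_n\le nc^+$ when starting from $i$. The operator $Q^n$ acts on the first block of $N$ components separately, and we look only at this block.

For small $\zeta>0$ choose $t_0$ with $\min_i(U_i^+(t_0)-u_i^*)/e_i^*=\zeta$. Then $U^+\ge u^*+\zeta e^*1_{t\ge t_0}$, so
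\[
U_i^+(t_0)=(Q^nU^+)_i(t_0+nc^+)\ge u_i^*+\zeta R^ne_i^*P_i+O(\zeta^2).
\]
Letting $\zeta\to0$ gives $\min_iP_i\le R^{-n}$. The same argument for $U^-$, together with $c^-\le c^+$, gives $\min_i(1-P_i)\le R^{-n}$. Hence $\max_iP_i-\min_iP_i\to1$ as $n\to\infty$. But the laws of the first jump from different starting points overlap, so this difference is bounded away from one.
\end{IEEEproof}

The linearization at a front is $(\cL v)(t)=\big(\mathbf K*(g'(U)v)\big)(t+c)$. A front is Lipschitz and $U'=\cL U'$. So $U'$ is uniformly continuous and, being integrable, tends to zero at $\pm\infty$. Let $e(t)=e^-$ for $t<0$ and $e(t)=e^+$ for $t\ge0$. There is $\ell>0$ with
\begin{equation}\label{eq:tail}
\cL e(t)\le\vartheta e(t)\quad\text{for }|t|\ge\ell .
\end{equation}

\begin{lemma}\label{le:lin}
Every front has $U'\gg0$. Let $v$ be bounded, continuous and complex valued, with $v=\rho\cL v-\beta U'$ and $|\rho|\le1$.
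\begin{itemize}
\item[(a)] If $\rho=1$, then $\beta=0$ and $v$ is a multiple of $U'$.
\item[(b)] If $\beta=0$ and $v\not\equiv0$, then $\rho=\pm1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Give the edge $i\to j$ of the complete graph, loops included, the weight $c-\alpha_{ij}$. Suppose no cycle has positive weight. Let $t_j$ be the largest weight of a path ending at $j$, so that $t_i+c-\alpha_{ij}\le t_j$. Put $\hat U_i(t)=U_i(t+t_i)$ in both blocks. Then $\hat U(t)$ depends only on earlier values of $\hat U$, so $\hat U(t)\le\Psi(\hat U(t))$ by monotonicity. No small nonzero vector $u\ge0$ satisfies $u\le\Psi(u)$. This contradicts the continuity of $\hat U$.

Thus some cycle has positive weight, and the largest weight of a path of length $n$ between two given cells tends to infinity with $n$. This gives the following property:
\begin{itemize}
\item[(P)] For any component $i$, any $t,t'$ and all large $n$, the integral kernel of $v\mapsto(\cL^nv)_i(t)$ is positive a.e.\ on $(-\infty,t')$ in every component of one block. The block alternates with $n$.
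\end{itemize}
In particular $U'=\cL^nU'\gg0$.

We claim that a real, bounded, continuous $w$ with $w\le\cL w$ is a multiple of $U'$. Let $\gamma$ be the least number such that $z=w-\gamma U'\le0$ on $[-\ell,\ell]$. Let $\kappa\ge0$ be the least number with $z\le\kappa e$ on $\R$. By (\ref{eq:tail}) we have $\kappa\le\vartheta\kappa$, so $z\le0$. At a point where $z_i(t)=0$ we get $(\cL^nz)_i(t)=0$ for all $n$. Then (P) gives $z\equiv0$.

For (a), apply the claim to the real and imaginary parts of $v$, with suitable signs. For (b), the claim gives $|v|=\gamma U'$ with $\gamma>0$, and so $|\rho|=1$. Equality then holds in the triangle inequality for $v=\rho^{2n}\cL^{2n}v$. By (P), the first block of $v$ has constant argument. Now $v=\rho^2\cL^2v$ gives $\rho^2=1$.
\end{IEEEproof}

A \emph{lower barrier} with delay $\gamma$ is a measurable $Z\ge0$, $Z\not\equiv0$, that vanishes on a left half-line and satisfies $\sup Z\ll\Delta$ and $Z\le(QZ)(\cdot+\gamma)$. An \emph{upper barrier} is a measurable $Z\le\Delta$, $Z\not\equiv\Delta$, that equals $\Delta$ on a right half-line and satisfies $\inf Z\gg0$ and $Z\ge(QZ)(\cdot+\gamma)$. Below, $\|\cdot\|$ is the supremum norm.

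\begin{lemma}\label{le:comp}
Let $U$ be a front of $K\in\cK$ with delay $c$.
\begin{itemize}
\item[(a)] Lower barriers have $\gamma\ge c$, and upper barriers have $\gamma\le c$.
\item[(b)] There are $C,\eps_0>0$ with the following property. Let $\tilde K\in\cK$, with operator $\tilde Q$, and let $V$ have the same limits at $\pm\infty$ as $U$. Suppose that $\|\tilde K-K\|_{L^1}\le\eps_0$, $\|V-U\|_{C^1}\le\eps_0$ and $\|(\tilde QV)(\cdot+c)-V\|\le\eps\le\eps_0$. Then every front of $\tilde K$ has delay within $C\eps$ of $c$.
\item[(c)] The delay $c=c(K)$ is unique and is continuous in the $L^1$ norm. It does not decrease if the probability densities $K_{ij}/W_{ij}$ are made stochastically larger.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) A lower barrier, translated far to the right, lies below $U$. Iteration gives $Z\le U(\cdot+n(\gamma-c))$ for all $n$, so $\gamma\ge c$. Upper barriers are treated in the same way.

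(b) We may assume $\eps>0$. Put $Z=V-C_1\eps e$ and $h=C_2\eps$. We choose $C_1$, then $C_2$, then $\eps_0\le1/C_2$. By the mean value theorem,
\[
(\tilde QZ)(t+c+h)-Z(t)\ge V(t+h)-V(t)-\eps+C_1\eps\big[e(t)-\cL e(t+h)-o(1)\big],
\]
where $o(1)\to0$ uniformly as $\eps_0\to0$.

For $|t|\ge\ell+1$, the bracket is at least $(1-\vartheta)e(t)/2$, and $V(t+h)-V(t)\ge-\eps_0h\ge-\eps$. So the right side is nonnegative if $C_1$ is large. For $|t|\le\ell+1$, the bracket is bounded, and $V(t+h)-V(t)\ge\frac h2\min_{[-\ell-2,\ell+2]}U'$. So the right side is nonnegative if $C_2$ is large. Thus $Z\le(\tilde QZ)(\cdot+c+h)$.

We have $Z\le\Delta+\zeta e^+$ with $\zeta$ small, and $\Psi(\Delta+\zeta e^+)\le\Delta+\vartheta\zeta e^+$. Iteration gives $Z\le\Delta$. Since $Z\ll\Delta$ near $\pm\infty$ and $\tilde K\in\cK$, the continuous function $\tilde QZ$ is $\ll\Delta$ at every point and at $\pm\infty$. So $\sup Z\ll\Delta$, and $\max(Z,0)$ is a lower barrier for $\tilde K$ with delay $c+h$. In the same way, $\min(V+C_1\eps e,\Delta)$ is an upper barrier with delay $c-h$. Now apply (a).

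(c) Uniqueness and continuity follow from (b) with $V=U$. The proof of (b) also shows that $c(K)$ is the infimum of the delays of lower barriers. The running supremum of a lower barrier is a nondecreasing lower barrier. It remains one when the kernel is made stochastically smaller.
\end{IEEEproof}

\subsection{Existence and stability of the collective rhythm}

\begin{theorem}\label{th:lock}
Fix static data satisfying Assumptions \ref{as:1}--\ref{as:3}. For every $D\ge1$ and $\eps>0$ there is $\eta>0$ such that every $(D,\eta)$-long network has a periodic solution with the following properties.
\begin{itemize}
\item[(a)] Its minimal period satisfies $|T-2\tau|\le\eps\tau$. In each period, all outputs are within $\eps$ of $x^+$ on one interval of length $(\frac12-\eps)T$, and within $\eps$ of $x^-$ on another.
\item[(b)] It is orbitally exponentially stable.
\item[(c)] $|T-2c(K)|\le\eps s$, where $K$ is the kernel in (\ref{eq:int}).
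\end{itemize}
\end{theorem}

\begin{IEEEproof}
It suffices to take a sequence of networks with $\eta_n\to0$ and prove the conclusion along a subsequence. There are four steps.

\subsubsection*{Step I -- The limiting kernel}
We show that a subsequence of the rescaled kernels $sK(\tau+s\,\cdot)$ converges in $L^1$ to an element of $\cK$. The scale $s$ is bounded below, since $s_{ij}\ge1/b_{k,i}$. So the rescaled kernels have bounded second moments. Consider one entry.

If $s$ is bounded, the rescaled factor $E_{ij}$ converges in $L^1$ and the remaining factor converges weakly, along a subsequence. Their convolution then converges in $L^1$. The limit is bounded and is positive exactly on a right half-line or on $\R$. If $s\to\infty$ and some lifetime in $h_{ij}$ is comparable to $s$, the same argument applies with that exponential density in place of $E_{ij}$. In the remaining case, Lyapunov's central limit theorem gives a nondegenerate Gaussian limit. The convergence holds in $L^1$ because $h_{ij}$ is log-concave, and a log-concave density with standard deviation $\sigma$ has total variation at most $2/\sigma$.

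We now take $s$ as the unit of time and change $\tau$ by a constant. Writing $K_n$ for the kernel of the $n$th network and $K$ for the limit, we have
\begin{equation}\label{eq:conv}
K_n(\tau_n+\cdot)\to K\text{ in }L^1,\quad c(K)=0,\quad\tau_n\to\infty,\quad\int|t-\tau_n|K_n(t)\,dt=O(1).
\end{equation}
In this proof $\tau_n$ denotes the scale $\tau$ of the $n$th network. By Lemma \ref{le:comp}(c), $c(K_n)=\tau_n+o(1)$. The front of $K$ satisfies $X=K*f(Y)$ and $Y=K*f(X)$.

For $T=2(\tau_n+\xi)$ and $\chi(t)=\max(1-2|t|/T,0)$, define
\[
\bar x(t)=\sum_{m\in\mathbb Z}\big[(\chi X)(t-mT)+(\chi Y)(t-mT-T/2)\big].
\]
Define $\psi$ in the same way from $X'$ and $Y'$. As $n\to\infty$, uniformly for $|t|\le T/3$ and $|\xi|\le1$,
\begin{equation}\label{eq:glue}
(\bar x,\psi)(t)-(X,X')(t)\to0,\qquad(\bar x,\psi)(t+T/2)-(Y,Y')(t)\to0 .
\end{equation}

\subsubsection*{Step II -- A uniform linear estimate}
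Suppose that $\xi_n\to0$, and that $J_n$ are complex kernels with $J_n(\tau_n+\cdot)\to\rho K$ in $L^1$ and $|\rho|\le1$. Suppose that $v_n$ are continuous and $T$-periodic, with
\begin{equation}\label{eq:approx}
\|v_n\|+|\beta_n|=1,\qquad\|v_n-J_n*(f'(\bar x)v_n)+\beta_n\psi\|\to0 .
\end{equation}
Up to uniformly vanishing errors, the $v_n$ are equicontinuous. So along a subsequence $\beta_n\to\beta$, and the pairs $w_n(t)=(v_n(t),-v_n(t+T/2))$ converge locally uniformly to some $w$. By (\ref{eq:glue}), $w=\rho\cL w-\beta U'$.

We claim that $(w,\beta)\ne0$. Otherwise $\|v_n\|\to1$, and $|w_n|$ attains its maximum at points $t_n$ with $|t_n|\le T/4$ and $|t_n|\to\infty$. A limit $\tilde w\ne0$ of $w_n(t_n+\cdot)$ then satisfies $\sup|\tilde w|\le\Psi'(u)\sup|\tilde w|$ componentwise, with $u=0$ or $u=\Delta$. This contradicts $r<1$.

Now define
\[
\Lambda(v,\beta)=v-K_n*(f'(\bar x)v)+\beta\psi .
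\]
There is $C$ such that, for large $n$, small $|\xi|$ and continuous $T$-periodic $v$,
\begin{equation}\label{eq:inv}
\|v\|+|\beta|\le C\|\Lambda(v,\beta)\|\quad\text{whenever the first component of $v(0)$ is zero.}
\end{equation}
Otherwise we would obtain (\ref{eq:approx}) with $\rho=1$ and a nonzero limit with $w_1(0)=0$, contrary to Lemma \ref{le:lin}(a). Convolution is compact on periodic functions, so on this space $\Lambda$ is Fredholm of index zero. It is therefore invertible.

\subsubsection*{Step III -- Existence}
By (\ref{eq:conv}) and (\ref{eq:glue}), $K_n*f(\bar x)$ equals $X(t+\xi)+o(1)$ at $t$, and $Y(t+\xi)+o(1)$ at $t+T/2$, uniformly for $|t|\le T/4$. Hence the residual $\mathcal E=K_n*f(\bar x)-\bar x-\xi\psi$ satisfies
\[
\limsup_{n\to\infty}\sup_{|\xi|\le\zeta}\|\mathcal E\|=o(\zeta)\quad\text{as }\zeta\to0 .
\]
For $x=\bar x+v$, the equation $x=K_n*f(x)-\beta\psi$ reads
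\[
\Lambda(v,\beta-\xi)=\mathcal E+K_n*\big(f(\bar x+v)-f(\bar x)-f'(\bar x)v\big).
\]
Take $\zeta$ small and $n$ large. By (\ref{eq:inv}) and the contraction principle, there is a real solution with $\|v\|+|\beta-\xi|\le2C\|\mathcal E\|<\zeta$ for each $|\xi|\le\zeta$. After the period is rescaled to one, the data depend continuously on $\xi$, and hence so does $\beta$. Since $\beta$ has opposite signs at $\xi=\pm\zeta$, it vanishes in between.

Letting $\zeta\to0$ slowly, we obtain periodic solutions of (\ref{eq:int}) with $\|x-\bar x\|\to0$ and $T-2\tau_n\to0$. This proves (a) and (c).

\subsubsection*{Step IV -- Stability}
Let $u=\dot x$, so that $u=K_n*(f'(x)u)$. Write $u=\gamma\psi+\tilde u$ with $\tilde u_1(0)=0$, which is possible because $\psi_1(0)=X_1'(0)>0$. We have $\Lambda(u,0)=o(\|u\|)$ and $\Lambda(\psi,0)=o(1)$. So (\ref{eq:inv}) gives $\|\tilde u\|=o(|\gamma|)$. Dividing $u$ by $\gamma$, we may assume $u=\psi+o(1)$.

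Let $e^{\nu T}$ be a Floquet multiplier with $\operatorname{Re}\nu\ge0$ and $|\operatorname{Im}\nu|\le\pi/T$. The corresponding solution of the variational equation is bounded in the past. It is therefore determined by its output $e^{\nu t}v(t)$, where $v\ne0$ is periodic and
\[
v=J_n*(f'(x)v),\qquad J_n(t)=e^{-\nu t}K_n(t).
\]
The numbers $\nu\tau_n$ are bounded, since otherwise $\|J_n\|_{L^1}\to0$ along a subsequence. Because $K_n$ is supported in $[0,\infty)$, (\ref{eq:conv}) gives
\begin{equation}\label{eq:J}
\|J_n-e^{-\nu\tau_n}K_n\|_{L^1}=O(|\nu|).
\end{equation}
By Step II and Lemma \ref{le:lin}(b), every limit point $z$ of $\nu\tau_n$ satisfies $e^{-z}=\pm1$. Since $|\operatorname{Im}z|\le\pi/2$, it follows that $\nu\tau_n\to0$.

Write $v=\gamma u+\tilde v$ with $\tilde v_1(0)=0$. Then (\ref{eq:J}) gives
\[
\Lambda(\tilde v,\gamma\nu\tau_n)=o(\|\tilde v\|+|\gamma\nu\tau_n|).
\]
By (\ref{eq:inv}), $\tilde v=0$ and $\nu=0$ for large $n$. So the only multiplier outside the open unit disc is $1$, and it has one eigenvector.

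A generalized eigenvector would give a solution with output $tu+v$, where $v$ is periodic and can be chosen with $v_1(0)=0$. Then
\[
v-K_n*(f'(x)v)+(tK_n)*(f'(x)u)=0 .
\]
By (\ref{eq:conv}), this means $\Lambda(v,\tau_n)=o(\|v\|+\tau_n)$, which contradicts (\ref{eq:inv}). So the multiplier $1$ is algebraically simple, and (b) follows from the Andronov--Witt theorem.
\end{IEEEproof}

The threshold in Assumption \ref{as:2} cannot be lowered.

\begin{proposition}\label{pr:sharp}
Let $b,\upsilon>0$ and $b+\upsilon<L$. There is a function $f$ as in Assumption \ref{as:1}, for which a single cell satisfies Assumption \ref{as:3}, with the following property. Take two cells with $f_i=f$, $b_{k,i}=b$ and $\upsilon_2=\upsilon$, and let $x^\pm$ be the two-cycle of one cell. Then for some $D$ and $\eps$, and every $\eta$, there is a $(D,\eta)$-long network in which no periodic solution has property (a) of Theorem \ref{th:lock}.
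\end{proposition}

\begin{IEEEproof}
Put $w=b/(b+\upsilon)$ and choose $z_0\in(b/L,w)$. Let $f(x)=b(2-\phi(x-2))$, where $\phi$ is smooth, odd and strictly concave on $(0,\infty)$, with $|\phi|<1$ and $0<\phi'\le L/b$. We can take $\phi(z_0)$ so close to $1$ that
\[
\tfrac{1+w}2\phi(z_0)-\tfrac{1-w}2>z_0 .
\]
In particular $x^+-2=2-x^->z_0$. Note that $bW_{ii}=(1+w)/2$ and $bW_{12}=(1-w)/2$.

Let $z_i=x_i-2$ and suppose $s_{ii}\le s$. By (\ref{eq:int}) and Chebyshev's inequality, there is $C_0$, depending only on the static data, with the following property. If $\pm z_i\ge z_0$ on $[t_1,t_2]$, then $\mp z_i\ge z_0$ on $[t_1+\tau_i+C_0s,\,t_2+\tau_i-C_0s]$, whatever the other cell does.

Suppose (a) holds, with $\eps$ and $\eta$ small. Let $I$ be the maximal interval around a high plateau on which $z_i\ge z_0$. Then $z_i\ge z_0$ also on $I+2\tau_i$, shortened by $2C_0s$ at each end. This interval avoids the low plateaus and is too long to fit between plateaus. So it lies in $I+mT$ for an integer $m$. Hence $|2\tau_i-mT|\le2C_0s$, and $m=1$.

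Applying this to both cells gives $|\tau_1-\tau_2|\le2C_0s$. For $D>\max(2C_0,2)$, this fails for suitable $(D,\eta)$-long networks. It is enough to take $s=2/b$, $k=M$, and many short upstream stages with $\tau_1=\tau$ large and $\tau_2=\tau+Ds$.
\end{IEEEproof}

\subsection{Biological insight}

In a phase model, the coupling needed for locking grows with the mismatch. Here one fixed coupling strength tolerates a mismatch of any multiple of the switching time $s$, provided the loop is long enough. Below the threshold a cell may be able to switch on its own, and then the tolerated mismatch is a bounded multiple of $s$. The oscillation condition $R>1$ concerns the network as a whole, so some cells may be damped.

By Lemma \ref{le:comp}(c), slowing any nondiffusing stage in any cell, at fixed $f$, cannot decrease $2c(K)$. This extends a design rule of \cite{Wang} to nonidentical cells with long loops.

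\begin{remark}
For all-to-all coupling $a_{ij}=\upsilon/N$, each cell may be replaced by $n$ copies, with weights $\upsilon/(nN)$, without changing $\eta$. Indeed, in the variational equation the difference of two copies obeys a scalar loop of gain at most $L/(b_{k,i}+\upsilon)<1$, and so decays exponentially. Thus Theorem \ref{th:lock} covers arbitrarily large populations of a fixed composition.
\end{remark}

\section{The collective period as a mean of the autonomous periods}

\subsection{Oscillation period on a general graph}

For $\mathbf T\in\R^N$, let $K^{\mathbf T}_{ij}$ be $W_{ij}$ times the Gaussian density with mean $T_j/2$ and variance $s_{ij}^2$. Define
\[
\cM(\mathbf T)=2c(K^{\mathbf T}),\qquad\bar T=\frac1N\sum_iT_i .
\]
We say that the cells \emph{differ only in timing} if $f_i=bF$, $b_{k,i}=b$ and $s_{ij}=s$ for all $i,j$.

\begin{theorem}\label{th:mean}
In Theorem \ref{th:lock}, assume also that $1/b_{m,i}\le\eta s$ for all $m,i$, and put $T_i=2\tau_i$. If $\eta$ is small enough, then
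\begin{equation}\label{eq:law}
|T-\cM(T_1,\ldots,T_N)|\le\eps s .
\end{equation}
Each cell that satisfies Assumption \ref{as:3} in isolation has a stable cycle with period within $\eps s$ of $T_i$. The function $\cM$ has the following properties.
\begin{itemize}
\item[(a)] It is nondecreasing in each argument, $\cM(\mathbf T+a\mathbf 1)=\cM(\mathbf T)+a$, and $\cM(-\mathbf T)=-\cM(\mathbf T)$. In particular $\min_iT_i\le\cM(\mathbf T)\le\max_iT_i$.
\item[(b)] If a permutation $\pi$ of the cells preserves the static data and $(s_{ij})$, and $T_{\pi(i)}+T_i=2\bar T$ for all $i$, then $\cM(\mathbf T)=\bar T$.
\item[(c)] If the cells differ only in timing, then $|\cM(\mathbf T)-\bar T|\le C\max_i|T_i-\bar T|^2/s$, where $C$ depends only on the static data.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Under the added assumption, only the Gaussian case occurs in Step I above. By Lemma \ref{le:comp}(c), $c(K)$ differs by $o(s)$ from the delay of the Gaussian kernel with means $\tau_{ij}$ and variances $s_{ij}^2$. Now $\tau_{ij}=\tau_j+\sigma_i-\sigma_j$ with $\sigma_i=\sum_{m\ge k}1/b_{m,i}$. Translating the $i$th components of the front by $\sigma_i$ removes the last two terms and preserves the delay. This proves (\ref{eq:law}).

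(a) Monotonicity is Lemma \ref{le:comp}(c), and the translation rule is clear. If $(X,Y)$ is a front of $K^{\mathbf T}$ with delay $c$, then $(Y(-t),X(-t))$ is a front of $K^{-\mathbf T}$ with delay $-c$. So $\cM$ is odd and $\cM(0)=0$, which gives the bounds. The statement about an isolated cell is the case $N=1$.

(b) Relabeling the cells and using (a) gives $\cM(\mathbf T)=\cM(2\bar T\mathbf 1-\mathbf T)=2\bar T-\cM(\mathbf T)$.

(c) We may take $s=1$ and $\bar T=0$. By (a), it suffices to treat small $d=\max_i|T_i|$. At $\mathbf T=0$ there is a front $U$ with delay zero that is the same in all cells. Let $\tilde Q$ be the operator of $K^{\mathbf T}$. Taylor expansion of the Gaussian gives $\tilde QU=U+y+O(d^2)$. Here $y$ is linear in $\mathbf T$, vanishes at $\pm\infty$, and has zero sum over the cells in each block.

The operator $\cL$ preserves this class of functions. On it, $\cL$ has norm at most $L/(b+\upsilon_2)<1$, if we use the largest Euclidean norm of a block. So $v=\sum_{n\ge0}\cL^ny$ solves $v=\cL v+y$, vanishes at $\pm\infty$, and has $\|v\|_{C^1}=O(d)$. Then $\tilde Q(U+v)=U+v+O(d^2)$. Lemma \ref{le:comp}(b) gives $\cM(\mathbf T)=O(d^2)$.
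\end{IEEEproof}

\subsection{Oscillation period under all-to-all coupling}

Now let the cells differ only in timing, and let $a_{ij}=\upsilon/N$ with $\upsilon>L-b$. Then $bW=wI+(1-w)\mathbf 1\mathbf 1^T/N$ with $w=b/(b+\upsilon)$. By Remark \ref{re:hill}, $x^\pm$ is a scalar two-cycle. We measure $U$ in units of $d_0=x^+-x^-$. The two blocks of $g/b$ become the increasing maps of $[0,1]$ onto itself
\[
G_1(u)=\frac{F(x^-)-F(x^-+d_0u)}{d_0},\qquad G_2(u)=\frac{F(x^+-d_0u)-F(x^+)}{d_0}.
\]
Define the \emph{quorum} of $F$, and the \emph{weight} of a nonempty set $S$ of cells, by
\[
q=\inf\big\{\omega\in(0,1]:\ \omega G_2(\omega G_1(u))\ge u\text{ for some }u\in(0,1]\big\},\qquad
\omega_S=\frac{b+\upsilon|S|/N}{b+\upsilon}.
\]
We have $q<1$, because $F^2(x)>x$ on $(x^*,x^+)$. Let $\mathsf N$ be the standard normal distribution function. The smoothed distribution function of the autonomous periods is
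\[
H(t)=\frac1N\sum_i\mathsf N\Big(\frac{t-T_i}{2s}\Big).
\]

\begin{theorem}\label{th:quorum}
For all-to-all networks of cells that differ only in timing, the following hold.
\begin{itemize}
\item[(a)] If $\omega_S>q$, there is $C$, depending only on $F$ and $\omega_S$, such that for all $\mathbf T$
\[
\min_{i\in S}T_i-Cs\le\cM(\mathbf T)\le\max_{i\in S}T_i+Cs .
\]
\item[(b)] If $\omega_S<q$, $T_i=T_0$ on $S$ and $T_i=T_0+\delta$ off $S$, then
\[
\liminf_{|\delta|\to\infty}\,(\cM(\mathbf T)-T_0)/\delta>0 .
\]
\item[(c)] Let $F(x)=1/(1+(x/\theta)^p)$ with $0<\theta<1$, and let $0<\eps<\min(\theta,1-\theta)$. There is $p_0(\theta,\eps)$ such that, for all $p\ge p_0$, $N$, $\upsilon>L-b$ and $\mathbf T$,
\[
\frac{H^{-1}(\theta-\eps)+H^{-1}(1-\theta-\eps)}2\le\cM(\mathbf T)\le\frac{H^{-1}(\theta+\eps)+H^{-1}(1-\theta+\eps)}2 .
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Since $\cM$ is odd, it suffices to prove the upper bounds in (a) and (c), and the case $\delta\to+\infty$ in (b).

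(a) Choose $\omega\in(q,\omega_S)$. There are $u^1,u^2\in(0,1)$ with $u^2=\omega G_1(u^1)$ and $u^1\le\omega G_2(u^2)$. Let $Z$ equal $(u^1,u^2)$ in the cells of $S$ for $t\ge0$, and zero otherwise. Put
\[
\gamma=\tfrac12\max_{i\in S}T_i+s\,\mathsf N^{-1}(\omega/\omega_S).
\]
For $i\in S$ we have $b\sum_{j\in S}\int_{-\infty}^\gamma K^{\mathbf T}_{ij}\ge\omega$. So $Z$ is a lower barrier with delay $\gamma$, and $\cM\le2\gamma$.

(b) Take $T_0=0$ and $s=1$. Suppose that the front delay $c\ge0$ satisfies $c/\delta\to0$ along a sequence $\delta\to\infty$. Let $\Psi_S$ be $\Psi$ with the contributions of the cells outside $S$ deleted. Its iterates from $\Delta$ decrease to a fixed point. On $S$ this point has common values with $u^1=\omega_SG_2(u^2)$ and $u^2=\omega_SG_1(u^1)$. Since $\omega_S<q$, the fixed point is zero.

Choose $\zeta_0$ with $\Psi(\zeta e^-)\le\vartheta\zeta e^-$ for $0\le\zeta\le\zeta_0$. Next choose $m$ and a small $\zeta\in(0,\zeta_0)$ such that $m$ iterations of $u\mapsto\min(\Psi_S(u)+2\zeta e^-,\Delta)$ take $\Delta$ below $\zeta_0e^-$. Finally choose $m'$ with $\vartheta^{m'}\zeta_0<\zeta$.

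Translate the front so that $0$ is the last time at which $U\le\zeta e^-$. Put $h=\delta/(8(m+m'))$, and consider the front equation at a time $t\le\delta/8$. Up to kernel mass $o(1)$, it involves $U$ only at times before $t+h$, and it involves the cells outside $S$ only at negative times. So for large $\delta$,
\[
U(t)\le\Psi_S(U(t+h))+2\zeta e^-,\qquad U(t)\le\Psi(U(t+h))+o(1).
\]
Start from $U(\delta/8)\le\Delta$. Use the first inequality $m$ times and then the second $m'$ times. This gives $U(0)\ll\zeta e^-$, contrary to the choice of the origin.

(c) As $p\to\infty$, $R=p(1-x^*)\to\infty$, so $w<b/L\to0$. The two-cycle is unique by Remark \ref{re:hill}, and it tends to $\{0,1\}$. Hence $G_1(u^1)\to1$ and $G_2(u^2)\to1$ for $u^1=\theta+\eps/2$ and $u^2=1-\theta+\eps/2$.

Let $Z=(u^11_{t\ge t_1},\,u^21_{t\ge t_2})$ in every cell, where
\[
2(\gamma+t_1-t_2)=H^{-1}(\theta+\eps),\qquad2(\gamma+t_2-t_1)=H^{-1}(1-\theta+\eps).
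\]
For $t\ge t_1$, the first block of $(QZ)(t+\gamma)$ is at least $(1-w)(\theta+\eps)G_2(u^2)$. This exceeds $u^1$ for large $p$. The second block is treated in the same way. So $Z$ is a lower barrier and $\cM\le2\gamma$, which is the stated bound.
\end{IEEEproof}

\subsection{Biological insight}

Theorem \ref{th:mean}(b) and (c) give a mechanistic basis, at finite coupling, for the averaging observed in \cite{Liu}. The arithmetic mean is selected when the population is symmetric, or when cells that differ only in timing have a spread small compared with $s$. If all $T_i$ are equal, then $\cM$ is their common value, whatever the synthesis rates and the coupling. This agrees with \cite{Wang}.

For a broad and skewed population, neither independence survives. A subpopulation whose weight exceeds the quorum fixes the period to within $O(s)$. The other cells are entrained but have bounded influence. If $|S|/N<q$, then $S$ loses its quorum when the coupling rises through
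\[
\upsilon^*=\frac{b(1-q)}{q-|S|/N}.
\]
This value lies in the locking range $\upsilon>L-b$ when $|S|/N$ is close to $q$. So the coupling strength can move the collective period by a fixed fraction of the mismatch.

With steep repression, the period is the average of the $\theta$- and $(1-\theta)$-quantiles of $H$, and it is the median when $\theta=1/2$. Here $\theta$ is the repression threshold divided by the unrepressed level of the repressor, so it is inversely proportional to the transcription rate. Changing this rate in all cells leaves every $T_i$ unchanged but in general changes the collective period.

\section{A worked example}

Consider five equally frequent cell types with
\[
\mathbf T=T_0\mathbf 1+\delta\,(0,1,2,5,12),
\]
coupled all-to-all, with the Hill function of Theorem \ref{th:quorum}(c). Table \ref{ta:1} lists the limiting values of $(\cM-T_0)/\delta$. They are evaluated from Theorems \ref{th:mean}(c) and \ref{th:quorum}(c), not by simulation. At large spread, a fivefold increase in transcription, from $\theta=0.5$ to $\theta=0.1$, moves the collective period from below the mean to above it. The change is one third of the whole range of autonomous periods.

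\begin{table}[htb]
\centering
\caption{Limiting values of $(\cM-T_0)/\delta$}\label{ta:1}
\begin{tabular}{||l|c|c|c||}
\hline\hline
 & $\theta=0.5$ & $\theta=0.3$ & $\theta=0.1$\\
\hline Small spread ($\delta/s\to0$) & 4 & 4 & 4\\
\hline Steep repression, large spread ($p\to\infty$, then $\delta/s\to\infty$) & 2 & 3 & 6\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions}

We studied nonidentical negative cyclic feedback oscillators with long loops. Above an explicit coupling threshold, and under oscillation and nondegeneracy conditions, they have a stable common rhythm. Its period is asymptotically twice the delay of a bistable front. When all reactions are short-lived, this period is a nonlinear mean of the autonomous periods. For all-to-all networks of cells that differ only in timing, the mean ranges from the arithmetic mean to quorum and quantile rules. Explicit bounds on the required loop length, global attraction, and the period of networks with short loops remain open.

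\begin{thebibliography}{99}
\bibitem{Liu} C. Liu, D. R. Weaver, S. H. Strogatz, and S. M. Reppert. Cellular construction of a circadian clock: period determination in the suprachiasmatic nuclei. \emph{Cell}, 91, 1997.
\bibitem{LowZeddies} S. S. Low-Zeddies and J. S. Takahashi. Chimera analysis of the Clock mutation in mice shows that complex cellular integration determines circadian behavior. \emph{Cell}, 105, 2001.
\bibitem{Scardovi} L. Scardovi, M. Arcak, and E. D. Sontag. Synchronization of interconnected systems with applications to biochemical networks: an input-output approach. \emph{IEEE Trans. Autom. Control}, 55, 2010.
\bibitem{Hamadeh} A. Hamadeh, G.-B. Stan, R. Sepulchre, and J. Gon\c{c}alves. Global state synchronization in networks of cyclic feedback systems. \emph{IEEE Trans. Autom. Control}, 57, 2012.
\bibitem{Li} Y. Li. Spontaneous synchronization in cellular circadian clocks. arXiv:2611.31985.
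\bibitem{Wang} Y. Wang, Y. Hori, S. Hara, and F. J. Doyle III. Collective oscillation period of inter-coupled biological negative cyclic feedback oscillators. arXiv:1402.5572, 2014.
\bibitem{Kim} J. K. Kim, Z. P. Kilpatrick, M. R. Bennett, and K. Josi\'c. Molecular mechanisms that regulate the coupled period of the mammalian circadian clock. \emph{Biophys. J.}, 106, 2014.
\bibitem{Panteley} E. Panteley and A. Lor\'{\i}a. Synchronization and dynamic consensus of heterogeneous networked systems. \emph{IEEE Trans. Autom. Control}, 62, 2017.
\bibitem{Lee} J. G. Lee and H. Shim. A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling. \emph{Automatica}, 117, 2020.
\bibitem{Su} Y. Su, J. Carrasco, I. Esnaola, and L. Su. Distributed synchronisation of heterogeneous dynamical networks with nonlinear diffusive couplings. arXiv:2605.17538, 2026.
\bibitem{Somers} D. Somers and N. Kopell. Waves and synchrony in networks of oscillators of relaxation and non-relaxation type. \emph{Physica D}, 89, 1995.
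\bibitem{MN} J. Mallet-Paret and R. D. Nussbaum. Global continuation and asymptotic behaviour for periodic solutions of a differential-delay equation. \emph{Ann. Mat. Pura Appl.}, 145, 1986.
\bibitem{CLM} S.-N. Chow, X.-B. Lin, and J. Mallet-Paret. Transition layers for singularly perturbed delay differential equations with monotone nonlinearities. \emph{J. Dynam. Differential Equations}, 1, 1989.
\bibitem{Yagisita} H. Yagisita. Existence of traveling wave solutions for a nonlocal bistable equation: an abstract approach. \emph{Publ. Res. Inst. Math. Sci.}, 45, 2009.
\bibitem{FangZhao} J. Fang and X.-Q. Zhao. Bistable traveling waves for monotone semiflows with applications. \emph{J. Eur. Math. Soc.}, 17, 2015.
\bibitem{FM} P. C. Fife and J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. \emph{Arch. Ration. Mech. Anal.}, 65, 1977.
\bibitem{Singer} D. Singer. Stable orbits and bifurcation of maps of the interval. \emph{SIAM J. Appl. Math.}, 35, 1978.
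\end{thebibliography}

\end{document}
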